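# A converse to the Arrow–Debreu theorem for games with a shared constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Rosen's generalized Nash game when the objective functions are given only on the shared constraint set. Let this set be compact, convex, semialgebraic and connected by unilateral moves. We prove that every continuous convex game on it has an equilibrium if, and only if, its constraint maps are lower semicontinuous. Thus, the continuity hypothesis of Arrow and Debreu is necessary, for any number of players and in any dimension. Neither semialgebraicity nor the connectedness assumption can be omitted. We also show that two classes of convex games have equilibria without lower semicontinuity: two-person zero-sum games, and games with Lipschitz semialgebraic objective functions.

## 1 Introduction

In the generalized Nash equilibrium problem of Debreu [8] and of Arrow and Debreu [1], the strategies available to a player depend on the choices of the others. Equilibria are obtained by assuming that this dependence is continuous. Rosen [16] studied the case where all players share one compact convex constraint set $X$. The constraint maps are then upper semicontinuous, but they may fail to be lower semicontinuous [12]. Rosen proved existence nevertheless (see Theorem 3.1). His convexity assumption was later relaxed by Facchinei *et al.* [11], by Aussel and Dutta [2] and by Bueno *et al.* [5].

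Calderón and Cotrina [6] asked whether Rosen's theorem is a consequence of the theorem of Arrow and Debreu. They observed that a half cone in $\mathbb R^3$ prevents a direct application, and they obtained an indirect one through an auxiliary game. Their reduction, like the results in [2, 5, 11, 16], uses objective functions that are defined, and convex in some sense, at infeasible profiles too. Such values play no role in the definition of an equilibrium, and they may not exist.

Banks and Duggan [3] removed them from the model. They considered preferences given on $X$ alone, and proved existence when the constraint maps are lower semicontinuous (see Theorem 3.2). They left open whether this hypothesis could be dropped, and Tóbiás [17] answered with a jointly convex game that has no equilibrium. Hence some convex sets guarantee an equilibrium and others do not. To our knowledge, no necessary and sufficient condition was available.

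Our main result gives one (see Theorem 4.1). Suppose that $X$ is semialgebraic and that any two feasible profiles are joined by finitely many unilateral moves. *If one constraint map fails to be lower semicontinuous at one point, then $X$ carries a continuous, strictly convex game without equilibrium.* So, among these sets, existence is guaranteed exactly when the continuity hypothesis of Arrow and Debreu holds. A version for all compact convex semialgebraic sets is given in Theorem 4.2.

We also determine several conclusions that survive without lower semicontinuity. Approximate equilibria always exist (see Proposition 3.3). Every continuous convex–concave function on a compact convex set has a constrained saddle point (see Theorem 5.2). Finally, a convex game has an equilibrium if its objective functions are both Lipschitz and semialgebraic (see Theorem 5.3), although neither property suffices alone.

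Section 2 fixes the notation and constructs a convex function which is infinitely steep at every face of $X$. Section 3 describes the game and the earlier existence results. The converse theorem is proved in Section 4, and Section 5 treats zero-sum games and Lipschitz games.

## 2 Definitions, notations and preliminary results

All norms are Euclidean. We write $\operatorname{co}$, $\operatorname{aff}$ and $\operatorname{ri}$ for the convex hull, the affine hull and the relative interior. The one-sided derivative of $f$ at $x$ in the direction $v$ is denoted by $f'(x;v)$. If $f$ is convex on $[x,x+v]$, this derivative exists in $[-\infty,+\infty)$ and
$$f'(x;v)\le \frac{f(x+tv)-f(x)}{t}\quad\text{for all } t\in(0,1].$$
A set-valued map $T:P\rightrightarrows\mathbb R^m$ is *lower semicontinuous* if $\operatorname{dist}(z,T(u_k))\to0$ whenever $u_k\to u$ in $P$ and $z\in T(u)$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We use the following facts, see [4, 10].

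- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(S2)** A semialgebraic set is a finite union of locally closed sets, hence a countable union of compact sets.
- **(S3)** If $u$ is in the closure of a semialgebraic set $W$, there is a continuous semialgebraic curve $\gamma$ on $[0,1]$ with $\gamma(0)=u$ and $\gamma((0,1])\subset W$.
- **(S4)** A positive semialgebraic function on $(0,s_0)$ is asymptotic to $cs^\alpha$ as $s\downarrow0$, for some $c>0$ and $\alpha\in\mathbb R$.

Let $X\subset\mathbb R^n$ be compact and convex. The smallest face of $X$ containing $x$ is the compact convex set
$$F(x)=\{y\in X:\ x+t(x-y)\in X\text{ for some }t>0\}.$$
If $w=(1-t)x+ty$ with $x,y\in X$ and $0<t<1$, then $F(w)\supset F(x)\cup F(y)$. Moreover, $F(x)\subsetneq F(w)$ implies $\dim F(x)<\dim F(w)$, see [14, Section 18].

On a simplex, the negative entropy has slope $-\infty$ in each direction that leaves a face. The next result provides such a function on any compact convex semialgebraic set. This asks for more than essential smoothness [14, Section 26], because the direction may run inside the boundary.

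**Proposition 2.1.** *Let $X$ be non-empty, compact, convex and semialgebraic. There is a continuous, strictly convex function $\varphi:X\to[0,+\infty)$ such that*

1. *$\varphi'(x;y-x)=-\infty$ for all $x\in X$ and $y\in X\setminus F(x)$;*
2. *$\varphi'(x;-v)=-\varphi'(x;v)\in\mathbb R$ whenever $x\pm v\in X$.*

*Proof.* For $0\le k<\dim X$, let $U_k=\{x\in X:\dim F(x)>k\}$. This set is semialgebraic by (S1), and
$$(1-t)X+tU_k\subset U_k\quad\text{for all }t\in(0,1].\tag{1}$$
In particular, $U_k$ is convex. By (S2), we can write $X\setminus U_k=\bigcup_{m\ge1}A_{k,m}$ and $U_k=\bigcup_{m\ge1}B_{k,m}$ as increasing unions of non-empty compact sets. Taking convex hulls, we may assume that each $B_{k,m}$ is convex.

Fix $k$ and $m$, and put $B=(1-4^{-m})X+4^{-m}B_{k,m}$. By (1), the compact convex set $\frac34X+\frac14B$ is contained in $U_k$. Hence, for each $x\in A_{k,m}$ there is a linear form $\lambda$ with
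$$\lambda(x)>\tfrac34\alpha+\tfrac14\beta,\qquad\text{where }\alpha=\max_X\lambda\text{ and }\beta=\max_B\lambda .$$
Since $\lambda(x)\le\alpha$, we have $\beta<\alpha$. The affine function $\ell=(\lambda-\beta)/(\alpha-\beta)$ satisfies $\ell\le1$ on $X$, $\ell\le0$ on $B$, and $\ell(x)>3/4$. By compactness, finitely many such functions $\ell_1,\dots,\ell_r$ satisfy $\max_j\ell_j>3/4$ on $A_{k,m}$. With $\kappa=4\log(r+1)$, define
$$h_{k,m}=\frac1\kappa\log\Big(1+\sum_{j=1}^re^{\kappa\ell_j}\Big).$$
This function is smooth and convex, and it exceeds $\max\{0,\ell_1,\dots,\ell_r\}$ by an amount between $0$ and $1/4$. Thus $0\le h_{k,m}\le5/4$ on $X$, $h_{k,m}>3/4$ on $A_{k,m}$, and $h_{k,m}\le1/4$ on $B$. The difference quotient with $t=4^{-m}$ gives
$$h_{k,m}'(x;w-x)\le-\tfrac12\,4^m\quad\text{for all }x\in A_{k,m},\ w\in B_{k,m}.\tag{2}$$

Now set
$$\varphi(x)=\|x\|^2+\sum_k\sum_{m\ge1}2^{-m}h_{k,m}(x).$$
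The series converges uniformly on $X$, so $\varphi$ is continuous and strictly convex.

Let $y\in X\setminus F(x)$, $k=\dim F(x)$ and $w=(x+y)/2$. Then $x\notin U_k$ and $w\in U_k$, so (2) applies for all large $m$. The function $\varphi-2^{-m}h_{k,m}$ is convex, with values in $[0,\max\varphi]$. Therefore
$$\varphi'(x;w-x)\le\max\varphi-2^{m-1}$$
for all large $m$. This proves part 1.

Let $x\pm v\in X$, and let $R$ be a tail of the series. The derivatives $\varphi'(x;\pm v)$ are finite by convexity. Since $\varphi-R$ is smooth,
$$0\le\varphi'(x;v)+\varphi'(x;-v)=R'(x;v)+R'(x;-v)\le2\max_XR.$$
The last term can be made arbitrarily small, which proves part 2. ∎

## 3 Games defined on the shared constraint set

Let $N=\{1,\dots,p\}$ be the set of players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and a profile is written $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. From now on, $X\subset\mathbb R^n$ is non-empty, compact and convex. The *constraint map* of player $\nu$ is
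$$X_\nu(x^{-\nu})=\{x^\nu:\ (x^\nu,x^{-\nu})\in X\}.$$
We call $X$ *regular* if each $X_\nu$ is lower semicontinuous on the projection $\{x^{-\nu}:x\in X\}$. For two players, this is precisely the continuity that Arrow and Debreu require of the constraint maps. For more players, it is the same requirement on the sets where these maps have non-empty values.

Let $E_\nu=\{v\in\mathbb R^n:v^{-\nu}=0\}$. As in [6, 7], we consider the profiles that can be reached from $x$ by one *unilateral move*:
$$\mathcal S_\nu(x)=X\cap(x+E_\nu),\qquad\mathcal S(x)=\bigcup_{\nu\in N}\mathcal S_\nu(x).$$
A *game on $X$* is a family of continuous functions $\theta_\nu:X\to\mathbb R$, $\nu\in N$. It is *quasi-convex*, *convex* or *strictly convex* if each $\theta_\nu$ has that property on every set $\mathcal S_\nu(x)$. A point $\hat x\in X$ is an *equilibrium* if it minimizes $\theta_\nu$ on $\mathcal S_\nu(\hat x)$ for every $\nu$.

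Two existence results are relevant here. The first one restricts the functions and the second one restricts the set.

**Theorem 3.1 (Rosen [16]).** *Suppose that each $\theta_\nu$ extends to a continuous function on $\mathbb R^n$ which is convex in $x^\nu$. Then the game has an equilibrium.*

**Theorem 3.2 (Banks and Duggan [3]).** *If $X$ is regular, then every quasi-convex game on $X$ has an equilibrium.*

We include a proof of Theorem 3.2 which uses regularity only in a final passage to the limit. It is based on averaging unilateral moves, a device that also appears in [6, Section 5].

**Proposition 3.3.** *For every quasi-convex game on $X$ and every $\varepsilon>0$, there is $x\in X$ such that $\theta_\nu(x)<\theta_\nu(y)+\varepsilon$ for all $\nu\in N$ and all $y\in\mathcal S_\nu(x)$.*

*Proof.* The maps $\Phi_\nu(x)=\{y\in\mathcal S_\nu(x):\theta_\nu(y)\le\theta_\nu(x)-\varepsilon\}$ have compact graphs and convex, possibly empty, values. Suppose that the assertion fails. Then $\Phi(x)=\operatorname{co}\bigcup_\nu\Phi_\nu(x)$ is a non-empty subset of $X$ for every $x$, and $\Phi$ has a closed graph by Carathéodory's theorem. Kakutani's theorem gives a point
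$$x=\sum_{\nu\in I}\lambda_\nu y_\nu,\qquad y_\nu\in\Phi_\nu(x),\quad\lambda_\nu>0,\quad\sum_{\nu\in I}\lambda_\nu=1,$$
for some non-empty $I\subset N$. The vectors $\lambda_\nu(y_\nu-x)\in E_\nu$ are mutually orthogonal and their sum is zero. So $x=y_\nu\in\Phi_\nu(x)$ for $\nu\in I$, which is impossible. ∎

*Proof of Theorem 3.2.* Take points $x_k\to\hat x$ given by Proposition 3.3 with $\varepsilon_k\to0$. By regularity, any $y\in\mathcal S_\nu(\hat x)$ is a limit of points $y_k\in\mathcal S_\nu(x_k)$. Hence $\theta_\nu(\hat x)\le\theta_\nu(y)$. ∎

Is regularity also necessary? There is an obvious obstacle: a point with $\mathcal S(x)=\{x\}$ is an equilibrium of every game, whatever the shape of $X$ elsewhere. This leads to the following definitions.

- The set $X$ is *irreducible* if any two of its points are joined by a finite chain of unilateral moves.
- A *trap* is a non-empty compact convex set $Y\subset X$ such that $\mathcal S(x)\subset Y$ for all $x\in Y$. It is *minimal* if it contains no other trap.

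Products are irreducible. So are the sets $X\subset\mathbb R^n_+$ with free disposal, that is, those for which $0\le y\le x\in X$ implies $y\in X$. So are convex bodies with smooth boundary, since from each boundary point some coordinate direction enters the interior.

An irreducible set is its own only trap. In general, every trap contains a minimal one, by compactness and Zorn's lemma. If a game is restricted to a trap, the equilibria of the restriction are equilibria of the original game.

**Proposition 3.4.** *Let $Y$ be a minimal trap, and let $V$ be the linear space parallel to $\operatorname{aff}Y$. Then*

1. *$V=\bigoplus_\nu(V\cap E_\nu)$;*
2. *$Y=X\cap\operatorname{aff}Y$;*
3. *$\mathcal S(x)\not\subset F(x)$ for every $x\in Y\setminus\operatorname{ri}Y$.*

*Proof.* Let $V_0=\bigoplus_\nu(V\cap E_\nu)$ and $x\in Y$. The set $Y\cap(x+V_0)$ is a trap, so it equals $Y$. This gives part 1.

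Put $Y'=X\cap\operatorname{aff}Y$. The convex set $\operatorname{ri}Y'$ is open in $\operatorname{aff}Y$ and contains $\operatorname{ri}Y$. By part 1, any two of its points are joined by a chain of short unilateral moves. Hence $\operatorname{ri}Y'\subset Y$, and part 2 follows by taking closures.

Finally, let $x\in Y$ satisfy $\mathcal S(x)\subset F(x)$. We claim that $F(x)\cap Y$ is a trap. Let $w\in F(x)\cap Y$ and $w+v\in X$, with $v\in E_\nu$. Write $x=(1-t)w'+tw$ with $w'\in X$ and $0<t<1$. Then
$$(1-t)w'+t(w+v)=x+tv\in\mathcal S(x)\subset F(x).$$
Since $F(x)$ is a face, it contains $w+v$. Also $w+v\in Y$, so the claim holds. By minimality, $Y\subset F(x)$. Take $c\in\operatorname{ri}Y$. For some $s>0$, the point $x+s(x-c)$ belongs to $X\cap\operatorname{aff}Y=Y$. Therefore $x\in\operatorname{ri}Y$. ∎

## 4 The converse theorem

We can now state the main result.

**Theorem 4.1.** *Assume that $X$ is semialgebraic and irreducible. The following are equivalent:*

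1. *$X$ is regular;*
2. *every quasi-convex game on $X$ has an equilibrium;*
3. *every strictly convex game on $X$ has an equilibrium.*

It is the case $Y=X$ of the next statement.

**Theorem 4.2.** *Assume that $X$ is semialgebraic, and let $Y$ be a minimal trap. The following are equivalent:*

1. *$Y$ is regular;*
2. *every quasi-convex game on $X$ has an equilibrium in $Y$;*
3. *every strictly convex game on $X$ has an equilibrium in $Y$.*

*Proof.* Theorem 3.2, applied to $Y$, shows that 1 implies 2. Clearly 2 implies 3. Suppose now that $Y$ is not regular, say for player 1. We construct a strictly convex game on $X$ with no equilibrium in $Y$.

In this game, player 1 wants to be near a point $z_0$. When player 1 is near $z_0$, the rivals aim at a position which forbids being there. Otherwise, they aim at a position which makes $z_0$ available.

*Step 1: the target of the rivals.* Write $x=(z,u)$, where $z=x^1$ and $u=x^{-1}$. Let $P$ be the projection of $Y$ onto the variable $u$. By Proposition 3.4, $Y$ is semialgebraic. Since $Y$ is a trap, its first constraint map is the restriction of $X_1$ to $P$. As this map is not lower semicontinuous, there are $(z_0,u_0)\in Y$ and $\rho>0$ such that $u_0$ is in the closure of the semialgebraic set
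$$W=\{u\in P:\ \operatorname{dist}(z_0,X_1(u))\ge\rho\}.$$
By (S3), there is a continuous curve $\gamma:[0,1]\to P$ with $\gamma(0)=u_0$ and $\gamma((0,1])\subset W$. Define the continuous map $a:\mathbb R^{n_1}\to P$ by
$$a(z)=\gamma\big(\max\{0,\,1-\|z-z_0\|/\rho\}\big).$$
It satisfies
$$a(z)\in W\ \text{ if }\|z-z_0\|<\rho,\qquad a(z)=u_0\ \text{ if }\|z-z_0\|\ge\rho.\tag{3}$$

*Step 2: the game.* Take $\varphi$ from Proposition 2.1, multiplied by a positive constant so that $0\le\varphi<\rho^2$. Put
$$\theta_1(x)=\|z-z_0\|^2+\varphi(x),\qquad\psi(x)=1+\max_X\theta_1-\theta_1(x),$$
$$\theta_\nu(x)=\frac{\|u-a(z)\|^2}{\psi(x)}\quad\text{for }\nu\ne1.$$
These functions are continuous on $X$. The function $\theta_1$ is strictly convex, and $\psi$ is positive and strictly concave.

For a fixed vector $b$, let $f_b(x)=\|u-b\|^2/\psi(x)$. The function $(v,s)\mapsto\|v\|^2/s$ is convex for $s>0$ and non-increasing in $s$. Hence $f_b$ is convex on $X$, jointly in all variables.

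The convexity inequality for $f_b$ is strict between two points with different $u$-components. Indeed, if the intermediate point has $u\ne b$, this follows from the strict concavity of $\psi$. If it has $u=b$, then $f_b$ vanishes there but not at both endpoints. For $\nu\neq1$, we have $\theta_\nu=f_{a(z)}$ on $\mathcal S_\nu(z,u)$. Thus the game is strictly convex.

*Step 3: at an equilibrium, the rivals reach their target.* Let $\hat x=(\hat z,\hat u)\in Y$ be an equilibrium, and put $b=a(\hat z)$ and $f=f_b$. For $\nu\neq1$, we have $f=\theta_\nu$ on $\mathcal S_\nu(\hat x)$. On $\mathcal S_1(\hat x)$ the numerator of $f$ is constant, so $f$ is a non-decreasing function of $\theta_1$ there. Consequently,
$$\hat x\text{ minimizes }f\text{ on }\mathcal S(\hat x).\tag{4}$$
We claim that $\hat u=b$. Suppose not.

If $\hat x\notin\operatorname{ri}Y$, Proposition 3.4 gives $y\in\mathcal S(\hat x)\setminus F(\hat x)$. By Proposition 2.1, $\psi'(\hat x;y-\hat x)=+\infty$. The numerator of $f$ is smooth and positive at $\hat x$. Thus $f'(\hat x;y-\hat x)=-\infty$, contrary to (4).

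If $\hat x\in\operatorname{ri}Y$, then $f'(\hat x;\cdot)$ is finite and sublinear on the space $V$ of Proposition 3.4. It is odd, by part 2 of Proposition 2.1 and the quotient rule. Hence it is linear. By (4), it is non-negative, and therefore zero, on each $V\cap E_\nu$. These subspaces span $V$, so $\hat x$ minimizes the convex function $f$ on $Y$. However, $b\in P$, so $\min_Yf=0<f(\hat x)$. This contradiction proves the claim.

*Step 4: there is no equilibrium in $Y$.* Let $\hat x$ be as in Step 3, so that $\hat u=a(\hat z)$. If $\|\hat z-z_0\|<\rho$, then $\hat u\in W$ by (3). This is incompatible with $\hat z\in X_1(\hat u)$. If $\|\hat z-z_0\|\ge\rho$, then $\hat u=u_0$. In this case player 1 can move to $z_0$, and
$$\theta_1(z_0,u_0)=\varphi(z_0,u_0)<\rho^2\le\theta_1(\hat x).$$
Both cases are impossible, so statement 3 fails. ∎

**Remark 4.3.**

1. For an arbitrary semialgebraic $X$, it follows that every quasi-convex game has an equilibrium in every trap if, and only if, all minimal traps are regular.
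2. Only (S1)–(S3) were used. Hence both theorems hold for sets definable in any o-minimal expansion of the real field [10]. This includes constraints written with exponentials, logarithms and real powers.
3. The half cone of [6, Example 3.6] is semialgebraic and not regular. It is irreducible, since player 2 can always move down to its base. So it carries a strictly convex game without equilibrium.

A Cobb–Douglas technology already gives a non-regular set. The next example is an explicit instance of the phenomenon discovered by Tóbiás [17], and we will use it again in Section 5.

**Example 4.4.** Player 1 chooses $(x,y)$ and player 2 chooses $z$, subject to
$$X_0=\{(x,y,z)\in[0,1]^3:\ x^2\le y(1-z)\}.$$
This set is irreducible, because player 1 can always move to $(0,0)$, where player 2 is free in $[0,1]$. It is not regular, because player 2 is confined to $\{0\}$ at $(t,t^2)$ for $0<t\le 1$. For a rational $\alpha\in(0,1)$, consider the convex game
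$$\theta_1=y^2-zx,\qquad\theta_2=(z-\tfrac12)^2-\big(y(1-z)-x^2\big)^\alpha .$$
Both functions are semialgebraic and Hölder continuous with exponent $\alpha$.

If $z\in\{0,1\}$, the best reply of player 1 is $(0,0)$, to which player 2 replies with $1/2$. If $0<z<1$, player 1 can make $\theta_1$ negative, so a best reply has $y>0$ and $x^2=y(1-z)$. Lowering $z$ by a small $t>0$ then changes $\theta_2$ by $O(t)-(yt)^\alpha<0$. Hence there is no equilibrium.

The next two examples show that neither assumption of Theorem 4.1 can be omitted.

**Example 4.5.** Give each player one more variable, and let
$$X=\{((sx,sy,s),(sz,s)):\ (x,y,z)\in X_0,\ 0\le s\le1\}.$$
This set is compact, convex and semialgebraic, and lower semicontinuity fails at $s=1$. Since $\mathcal S(0)=\{0\}$, every game on $X$ has an equilibrium.

**Example 4.6.** Let $q_k=(1/k,1/k^2)$ for $k\ge1$. Let $K\subset\mathbb R^2$ be the convex hull of $0$ and all the $q_k$. Let $D$ be the convex hull of $0$ and the $q_k$ with $k$ odd. Player 1 chooses $u\in\mathbb R^2$ and player 2 chooses $z\in\mathbb R$, subject to
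$$X=\operatorname{co}\big((K\times\{0\})\cup(D\times\{1\})\big).$$
The map $X_1(z)=(1-z)K+zD$ is continuous. Also $X_2(u)=[0,h(u)]$, where $h$ is concave, $h=1$ on $D$, and $h(q_k)=0$ for $k$ even. So $X$ is irreducible and not regular. Near each point $u\ne0$ the set $K$ coincides with a polygon, so $h$ is lower semicontinuous there [14, Theorem 10.2].

We show that every quasi-convex game on $X$ has an equilibrium. Suppose that one does not. Let $\Gamma\subset X$ be the graph of the best-reply map of player 1. This map is upper semicontinuous on $[0,1]$ with non-empty compact convex values, so $\Gamma$ is compact and connected. Let $\Gamma^+$ and $\Gamma^-$ be the sets of points of $\Gamma$ where player 2 gains by raising $z$ and by lowering $z$, respectively. They cover $\Gamma$, and they are disjoint by quasi-convexity. Both are non-empty, as one sees at $z=0$ and $z=1$.

The set $\Gamma^-$ is open in $\Gamma$, since lowering $z$ is always feasible. By the lower semicontinuity of $h$, the set $\Gamma^+$ is a neighbourhood in $\Gamma$ of each of its points with $u\neq0$. To contradict connectedness, it remains to prove the same at $u=0$.

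Let $m$ minimize $\theta_2(0,\cdot)$ on $[0,1]$. Every $(0,z)\in\Gamma$ satisfies $\theta_2(0,z)>\theta_2(0,m)$. In particular, $(0,z)\in\Gamma^+$ implies $z<m$. By compactness, there is $r>0$ such that every $(u,z)\in\Gamma$ with $\|u\|\le r$ satisfies
$$z\ne m,\qquad\text{and}\qquad\theta_2(u,z)>\theta_2(u,m)\ \text{ if }u\in D.\tag{5}$$

The set $K\setminus D$ is the union of the sets $T_k=\operatorname{co}\{q_{k-1},q_k,q_{k+1}\}\setminus D$ with $k$ even, which are open in $K$. Suppose that $T_k$ lies in the ball of radius $r$ about $0$, and put $\Delta=\Gamma^-\cap(T_k\times[0,m))$. This set is open in $\Gamma$. A limit point $(u,z)$ of $\Delta$ has $u\ne0$, so it belongs to $\Gamma^-$. Then (5) gives $z<m$ and $u\notin D$. Thus $\Delta$ is also closed, and so it is empty.

The finitely many remaining sets $T_k$ stay away from $0$. Using (5) for $u\in D$, we conclude that every $(u,z)\in\Gamma$ with $z<m$ and $u$ close to $0$ belongs to $\Gamma^+$. Hence $\Gamma^+$ is open in $\Gamma$, a contradiction.

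## 5 Existence without lower semicontinuity

By Theorem 4.1, existence on a non-regular set must in general come from the objective functions. We give two sufficient conditions, which involve only their values on $X$.

### 5.1 Minty variational inequality and zero-sum games

Consider a convex game on a set $X$ with non-empty interior. For $x\in\operatorname{int}X$, let
$$T(x)=\prod_{\nu\in N}\partial\big[\theta_\nu(\cdot,x^{-\nu})\big](x^\nu).$$
This set is non-empty, whereas the subdifferentials may be empty on the boundary. Minty inequalities were related to equilibria in [6, 7] by testing them along unilateral moves. Here these moves may lie entirely in the boundary, and we show that testing in the interior is enough.

**Proposition 5.1.** *If $\hat x\in X$ satisfies $\langle g,x-\hat x\rangle\ge0$ for all $x\in\operatorname{int}X$ and all $g\in T(x)$, then $\hat x$ is an equilibrium.*

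*Proof.* Let $\hat x+v\in X$ with $v\in E_\nu$. Fix a closed ball in $X$, with centre $c$ and radius $r>0$. For $s,\delta\in(0,1)$, put
$$x_\delta=(1-\delta)(\hat x+sv)+\delta c,\qquad y_\delta=(1-\delta)(\hat x+v)+\delta c,$$
and choose $g_\delta\in T(x_\delta)$. The ball of radius $\delta r$ about $x_\delta$ lies in $X$. If $\omega$ is a common modulus of continuity of the objective functions, the subgradient inequality gives $\delta r\|g_\delta^\mu\|\le\omega(\delta r)$ for each $\mu\in N$. So $\delta\|g_\delta\|\to0$ as $\delta\to0$.

The hypothesis at $x_\delta$ gives $(1-\delta)s\langle g_\delta,v\rangle\ge-\delta\langle g_\delta,c-\hat x\rangle$. Since $y_\delta-x_\delta=(1-\delta)(1-s)v\in E_\nu$, we obtain
$$\theta_\nu(y_\delta)-\theta_\nu(x_\delta)\ge(1-\delta)(1-s)\langle g_\delta,v\rangle\ge-\frac{1-s}{s}\,\delta\|g_\delta\|\,\|c-\hat x\|.$$
Letting $\delta\to0$ and then $s\to0$ yields $\theta_\nu(\hat x+v)\ge\theta_\nu(\hat x)$. ∎

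**Theorem 5.2.** *A convex game on $X$ has an equilibrium in each of the following cases:*

1. *$X$ has non-empty interior and $T$ is monotone on it;*
2. *there are two players and $\theta_1+\theta_2=0$.*

*Proof.* In case 1, we solve the inequality of Proposition 5.1 by a classical argument, see [9]. Take finitely many $x_k\in\operatorname{int}X$ and $g_k\in T(x_k)$, and put $M_{kl}=\langle g_k,x_k-x_l\rangle$. Monotonicity gives $M_{kl}+M_{lk}\ge0$, so $\mu^\top M\mu\ge0$ for every probability vector $\mu$. By the minimax theorem for matrices, $M\lambda\ge0$ for some probability vector $\lambda$. The point $x=\sum_l\lambda_lx_l$ satisfies $\langle g_k,x_k-x\rangle\ge0$ for all $k$. By compactness of $X$, some point satisfies all the inequalities of Proposition 5.1.

In case 2, restrict the game to a minimal trap. By Proposition 3.4, its affine hull is a product of affine subspaces of the players' spaces. So we may assume that $X$ has non-empty interior. We check monotonicity locally, as in [15]. Let $x=(z,u)$ and $x'=(z',u')$ belong to a product of open balls contained in $X$, and let $g\in T(x)$ and $g'\in T(x')$. The two subgradient inequalities at $x$ give
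$$\langle g,x'-x\rangle\le\theta_1(z',u)-\theta_1(z,u').$$
Exchanging $x$ and $x'$ and adding, we get $\langle g'-g,x'-x\rangle\ge0$. For arbitrary interior points, divide the segment joining them into short equal pieces and add the resulting inequalities. Thus case 1 applies. ∎

### 5.2 Lipschitz semialgebraic games

Our last theorem shows that the extensions required by Rosen exist automatically for a large class of games.

**Theorem 5.3.** *Consider a convex game on $X$ whose objective functions are Lipschitz and semialgebraic. Then each $\theta_\nu$ extends to a continuous function on $\mathbb R^n$ which is convex in $x^\nu$. In particular, the game has an equilibrium.*

*Proof.* Fix $\nu$, write $\theta=\theta_\nu$, and let $\Lambda>0$ be a Lipschitz constant. We may assume that $X$ has diameter $R>0$. After a translation, $L=\operatorname{aff}X$ is a linear space and $X$ contains the closed ball of $L$ with centre $0$ and some radius $r>0$. Put $M=2\Lambda R/r$.

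*Step 1: approximate convexity.* Let $x,y\in X$ and $y-x=v+w$, with $v\in L\cap E_\nu$. We claim that
$$\theta\Big(\frac{x+y}2\Big)\le\frac{\theta(x)+\theta(y)}2+M\|w\|.\tag{6}$$
This is clear if $w=0$. Otherwise, put $\delta=\|w\|/(r+\|w\|)$ and
$$x'=(1-\delta)x,\qquad y'=(1-\delta)y-\delta r\,w/\|w\|.$$
These points belong to $X$, and they are within $\delta R$ of $x$ and $y$, respectively. Since $y'-x'=(1-\delta)v\in E_\nu$, the function $\theta$ is convex on $[x',y']$. The Lipschitz bound now gives (6).

*Step 2: limits of gradients are subgradients.* Let $G_0$ be the set of pairs $(x,\nabla\theta(x))$, where $x\in\operatorname{ri}X$ is a point of differentiability of $\theta$ relative to $L$. This set is bounded and semialgebraic. Its closure $G$ is compact, and it projects onto $X$ by Rademacher's theorem. We claim that
$$\theta(\bar y)\ge\theta(\bar x)+\langle g,\bar y-\bar x\rangle\quad\text{for all }(\bar x,g)\in G,\ \bar y\in\mathcal S_\nu(\bar x).\tag{7}$$

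Suppose that the right side exceeds the left side by $2c>0$. By (S3), there is a semialgebraic curve $(x(s),g(s))\in G_0$ converging to $(\bar x,g)$ as $s\downarrow0$. By (S4), there is $\alpha>0$ with $\|x(s)-\bar x\|\le s^\alpha$ for small $s$. For $0<t\le1$, put
$$q(s,t)=\frac{\theta\big(x(s)+t(\bar y-x(s))\big)-\theta(x(s))}{t}.$$
For small $s$, we have $\lim_{t\downarrow0}q(s,t)=\langle g(s),\bar y-x(s)\rangle>q(s,1)+c$. Hence the semialgebraic function
$$\tau(s)=\inf\{t\in(0,1]:\ q(s,t)\le q(s,1)+c\}$$
is positive for small $s$.

Apply (6) to the points $x(s)$ and $x(s)+t(\bar y-x(s))$, with $v=t(\bar y-\bar x)$ and $w=t(\bar x-x(s))$. This gives $q(s,t/2)\le q(s,t)+2Ms^\alpha$. By iteration,
$$q(s,2^{-k})\le q(s,1)+2kMs^\alpha\quad\text{for all integers }k\ge0.$$
Therefore $0<\tau(s)\le2^{-\lfloor cs^{-\alpha}/(2M)\rfloor}$ for small $s$. This contradicts (S4) and proves (7).

*Step 3: the extension.* For $s\ge0$, define
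$$\omega_0(s)=\max\big\{\theta(x)+\langle g,y-x\rangle-\theta(y):\ (x,g)\in G,\ y\in X,\ \|y^{-\nu}-x^{-\nu}\|\le s\big\}.$$
This function is non-negative, bounded and non-decreasing. By (7) and compactness, $\omega_0(s)\to\omega_0(0)=0$ as $s\downarrow0$. Thus $\omega(s)=\int_1^2\omega_0(st)\,dt$ is continuous, with $\omega\ge\omega_0$ and $\omega(0)=0$. For $y\in\mathbb R^n$, put
$$\tilde\theta(y)=\max_{(x,g)\in G}\big\{\theta(x)+\langle g,y-x\rangle-\omega(\|y^{-\nu}-x^{-\nu}\|)\big\}.$$
This function is continuous, and it is convex in $y^\nu$. On $X$, we have $\tilde\theta\le\theta$ because $\omega\ge\omega_0$, and $\tilde\theta\ge\theta$ by the choice $x=y$. So $\tilde\theta$ is the required extension. The existence of an equilibrium follows from Theorem 3.1. ∎

Example 4.4 shows that Lipschitz continuity cannot be replaced by Hölder continuity of any exponent less than one. Semialgebraicity cannot be omitted either.

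**Example 5.4.** On the set $X_0$ of Example 4.4, put $\ell=1-x^2/y$ when $y>0$, so that $0\le z\le\ell\le1$. Consider the convex game
$$\theta_1=g(y)-z(x+y),\qquad\theta_2=z^2+z(1-2\ell^y),\qquad\text{where }g(y)=\tfrac13y^2e^{-1/y}.$$
At $y=0$ we set $g=0$ and $\ell^y=1$. Note that $g'(y)=\frac13(2y+1)e^{-1/y}$ is increasing and at most $e^{-1/y}$ on $(0,1]$.

The function $z\ell^y$ is continuous, also at $y=0$, because $z^{1+y}\le z\ell^y\le z$. In the interior of $X_0$, its partial derivatives are
$$-2xz\ell^{y-1},\qquad z\ell^y\log\ell+z\ell^{y-1}x^2/y,\qquad\ell^y.$$
They are bounded, since $z\le\ell$ and $x^2\le y$. Hence both objective functions are Lipschitz.

Suppose that $(x,y,z)$ is an equilibrium. Since $\partial\theta_2/\partial z\ge2z-1$, we have $z\le1/2$. If $z=0$, player 1 chooses $(0,0)$, and then player 2 prefers $1/2$. So $z>0$. Player 1 can then make $\theta_1$ negative, which forces $y>0$ and $x^2=y(1-z)$, that is, $\ell=z$.

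If $y<1$, raising $y$ is feasible, so $z\le g'(y)\le e^{-1/y}$ and $\ell^y\le1/e$. If $y=1$, then $\ell^y=z\le1/2$. In both cases $\theta_2(x,y,\cdot)$ is strictly increasing, and player 2 prefers $0$. Therefore the game has no equilibrium.

**Corollary 5.5.** *Fix an o-minimal expansion of the real field. All convex games with Lipschitz definable objective functions have an equilibrium if, and only if, the structure is polynomially bounded.*

*Proof.* In a polynomially bounded structure, (S1)–(S4) hold for definable sets and functions [10], so the proof of Theorem 5.3 applies. By Miller's theorem [13], every other o-minimal expansion of the real field defines the exponential function. It therefore defines the game of Example 5.4. ∎

## Conclusions

When the objective functions are given only on the shared constraint set, lower semicontinuity of the constraint maps is the exact condition under which an irreducible semialgebraic set guarantees equilibria. On a non-regular set of this kind, Rosen's theorem depends in an essential way on its assumptions at infeasible profiles. Approximate equilibria, saddle points of zero-sum convex games, and equilibria of Lipschitz semialgebraic convex games do not need lower semicontinuity.

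Two questions remain open. For reducible sets, Theorem 4.2 settles existence in each minimal trap, but not existence somewhere in $X$ when no minimal trap is regular. For sets that are not definable in an o-minimal structure, Example 4.6 shows that the exact condition must be weaker than lower semicontinuity.
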